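# Model Risk Static-Hedging beyond Linearization: a Gamma Term in the First-Order Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the first-order model risk, in adapted $p$-Wasserstein distance, of a real-valued two-date martingale calibrated to vanilla options at both dates. Sauldubois obtained a formula by linearizing the constraints, for compactly supported models with a bounded transition density and no information common to the two dates. We prove that this formula holds for every model with a transition density, and for a large class of singular models when $p<2$. For $p\ge2$ it is false in general, even for smooth positive marginals.

For $p=2$ we find the correct formula. It contains a further minimization, over the gamma of delta-neutral vanilla portfolios. In lattice models it is explicit: an $L^2$ norm is replaced by an $L^1$ norm, and the hedging problem and the constrained problem can have different derivatives.

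## 1 Introduction

**Model Risk of a Calibrated Model.** Let $\mu$ be the law of the prices $(X_1,X_2)$ of an asset at two dates, and let $g(\mu)$ be the value of an exotic position. Vanilla quotes fix the marginals $\mu_1,\mu_2$, and absence of arbitrage places $\mu$ in the set $\Pi^{\rm M}(\mu_1,\mu_2)$ of their martingale couplings. The rest is a modelling choice. Distributionally robust optimization measures its effect by

$$\underline G(r):=\sup\big\{g(\nu):\ \nu\in\Pi^{\rm M}(\mu_1,\mu_2),\ \mathbb W_p^{\rm ad}(\mu,\nu)\le r\big\},$$

where $\mathbb W_p^{\rm ad}$ is the adapted Wasserstein distance [2]. The corresponding hedging problem is

$$\overline G(r):=\inf_{\mathfrak h}\ \sup_{\mathbb W_p^{\rm ad}(\mu,\nu)\le r}\Big\{g(\nu)+\int\mathfrak h\,d(\nu-\mu)\Big\}\ \ge\ \underline G(r),$$

where $\mathfrak h(x)=f_1(x_1)+f_2(x_2)+h(x_1)(x_2-x_1)$ with $f_1,f_2,h\in C_b^1$.

The study of such functions at $r=0$ was developed by Bartl, Drapeau, Obłój & Wiesel [3] and Bartl & Wiesel [4]. Jiang & Obłój [10] and Sauldubois & Touzi [15] added the martingale constraint, and [15] also treats the first marginal.

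**The Linearized Formula.** Sauldubois [13] treated both marginals, by an implicit function theorem. If $\xi_2$ denotes the gradient of $g$ with respect to the second price, his result reads

$$\underline G'(0)=\overline G'(0)=\Upsilon_p:=\inf_{h,f}\big\|\xi_2+h(X_1)+f(X_2)\big\|_{p'}.\tag{1.1}$$

It assumes compact support, upper and lower bounds on the densities, and an *informational discrepancy*: only constants are functions both of $X_1$ and of $X_2$. The last condition is described there as restrictive. This leaves open whether the conditions are needed only by the method, or whether model risk behaves differently without them.

**Our contribution: the scope of the linearized formula, and its replacement.** We prove the following.

- Formula (1.1) holds for all $p>1$ whenever the transition kernel has a density. Nothing else is required of $\mu$ (Theorem 3.2).
- Under a qualitative condition that allows singular kernels, including all lattice kernels, (1.1) holds for $p<2$ (Theorem 3.3). It can fail for every $p\ge2$ (Corollary 4.2).
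- Under the same condition and for $p=2$, with $\mu_1$ atomless, both derivatives exist and are given by a weighted version of (1.1) (Theorem 3.5). They need not be equal (Theorem 4.1).

To see where the new term comes from, suppose that $X_2-X_1$ is an integer, and let $\phi$ be smooth and $1$-periodic. The portfolio $\phi(X_2)-\phi(X_1)$ has zero payoff and zero total delta, so the linearized constraints ignore it. But if $(X_1,X_2+r\Theta)$ is a calibrated martingale with $\Theta$ bounded, then

$$0=\mathbb E[\phi(X_1+r\Theta)-\phi(X_1)]=\tfrac{r^2}{2}\,\mathbb E[\phi''(X_1)\Theta^2]+o(r^2).$$

This is a quadratic constraint on the first-order direction $\Theta$. The hedger exploits it by holding an amount of order $1/r$ of the portfolio. Theorem 3.5 shows that constraints of this kind account for the whole defect of (1.1).

The effect appears at order $r$, unlike the higher-order corrections of [14]. It is analogous to the linearization instability of the Einstein equations [9]. A hidden second-moment constraint also appears, for a different purpose, in an example of Mattesini & Wiesel [11] on the discontinuity of martingale transport.

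We keep the setting of [13], with one asset and two dates. For singular kernels and $p>2$ we show that (1.1) fails, but we do not identify the sensitivity.

## 2 Notations and Definitions

Fix $p>1$, its conjugate exponent $p'$, and a martingale law $\mu(dx,dy)=\mu_1(dx)\mu_x(dy)$ on $\mathbb R^2$ with finite $p$-th moment. Let $X=(X_1,X_2)\sim\mu$.

**Definition 2.1.** A *competitor* is a random vector $Y=(Y_1,Y_2)\in L^p$, on a space carrying $X$, such that $Y_1$ and $X_2$ are independent given $X_1$. It is *bicausal* if also $X_1$ and $Y_2$ are independent given $Y_1$. We set

$$\overline{\mathcal K}:=\{Y:\ Y_1\sim\mu_1,\ \mathbb E[Y_2|Y_1]=Y_1\},\qquad \underline{\mathcal K}:=\{Y:\ Y_1\sim\mu_1,\ \mathbb E[Y_2|X_1,Y_1]=Y_1\}.$$

An element of either set is *calibrated* if $Y_2\sim\mu_2$.

The distance $\mathbb W_p^{\rm ad}(\mu,\nu)$ is the infimum of $\|Y-X\|_p$ over bicausal $Y\sim\nu$, with the Euclidean norm on $\mathbb R^2$. We identify a competitor with the law of $(X,Y)$, so that $\underline{\mathcal K}\subset\overline{\mathcal K}$ are convex.

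Let $\mathcal S$ be the space of sums $h(X_1)+f(X_2)$ with $h,f$ Borel and finite, and let $\mathcal S_b$ be the subspace where $h,f$ are bounded. The linearized constraints define

$$\mathcal T_p:=\{\Theta\in L^p(\mu):\ \mathbb E[\Theta|X_1]=\mathbb E[\Theta|X_2]=0\}.$$

We write $P$ for the orthogonal projection onto $\mathcal T_2$. For a real random variable $Z$, put $C_Z(k):=\mathbb E(Z-k)^+$. We abbreviate $C_t:=C_{X_t}$ and introduce the open set $I:=\{C_1<C_2\}$.

We use Sion's minimax theorem [16] and the following results.

- **Strassen's theorem** [17]. If two finite measures on $\mathbb R$ have the same mass and mean and ordered call functions, a martingale kernel maps the smaller to the larger. For square-integrable measures, the mean square of the step is the difference of the second moments. This is twice the integral of the difference of the call functions.
- **Irreducible components** [6]. Under any martingale coupling of $\mu_1,\mu_2$, the price does not move if it starts outside $I$. Otherwise it stays in the closure of its component of $I$, and hence in the component if $\mu_2$ is atomless. In that case every $\Theta\in\mathcal T_p$ vanishes on $\{X_2\notin I\}$.
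- **The biting lemma** [8]. A bounded sequence in $L^1$ of a finite measure has a subsequence that, for every $\varepsilon>0$, is uniformly integrable outside some set of measure at most $\varepsilon$.

## 3 Main Results

The following assumption is in force throughout.

**Assumption 3.1.** There is $\xi=(\xi_1,\xi_2)\in L^{p'}(\mu)$ such that, uniformly over bicausal competitors,

$$g(\mathrm{Law}\,Y)=g(\mu)+\mathbb E[\xi\cdot(Y-X)]+o(\|Y-X\|_p).$$

For the smooth criteria of [13, 15], this is the usual first-order expansion, with $\xi=\partial_x\delta_mg(\mu,X)$. By duality,

$$\Upsilon_p=\inf_{s\in\mathcal S_b}\|\xi_2+s\|_{p'}=\sup\{\mathbb E[\xi_2\Theta]:\ \Theta\in\mathcal T_p,\ \|\Theta\|_p\le1\}.\tag{3.1}$$

This is the value in [13], where the payoff of maturity $1$ cancels the first component of the adapted gradient.

### 3.1 Semi-Static Hedging: the Linear Regime

**Theorem 3.2.** *Let $p>1$, and suppose that $\mu_x$ is absolutely continuous for $\mu_1$-almost every $x$. Then $\underline G$ and $\overline G$ are differentiable at $0$, with derivative $\Upsilon_p$.*

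This covers the Bachelier and Black–Scholes models, which are used in the numerical section of [13] but lie outside its hypotheses. For singular kernels we use the following condition.

**Assumption C.**

1. The marginal $\mu_2$ is absolutely continuous.
2. The space $\mathcal S$ is closed under convergence in probability.

Condition (2) holds if $\mu\ll\mu_1\otimes\mu_2$. It also holds if $X_1$ takes countably many values given the information common to the two dates, as in a lattice model. Appendix A proves these facts and shows that neither condition can be dropped.

**Theorem 3.3.** *Let $1<p<2$ and let Assumption C hold. Then $\underline G$ and $\overline G$ are differentiable at $0$, with derivative $\Upsilon_p$.*

### 3.2 Semi-Static Hedging: the Critical Exponent

In this subsection $p=2$.

**Definition 3.4.** For $\mathcal K\in\{\underline{\mathcal K},\overline{\mathcal K}\}$, let $\mathcal N(\mathcal K)$ be the set of nonnegative Radon measures $m$ on $I$ such that $\int(C_2-C_1)\,dm<\infty$ and

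$$\Psi_m(Y):=\tfrac12\mathbb E|Y-X|^2+\int_I(C_{Y_2}-C_2)(k)\,\big(m(dk)-dk\big)\ \ge\ 0\tag{3.2}$$

for every $Y\in\mathcal K$ with $C_{Y_2}\le C_2$ outside a compact subset of $I$. We write $\dot m$ for the density of the absolutely continuous part of $m$, and set $\dot m=1$ outside $I$.

Consider the payoff $\phi$ with gamma $\phi''=dk-m$. Condition (3.2) says that its price rises by at most $\frac12\mathbb E|Y-X|^2$ when the model changes, so it has no first-order exposure. The sets $\mathcal N(\overline{\mathcal K})\subset\mathcal N(\underline{\mathcal K})$ are convex, contain Lebesgue measure, and depend on neither $g$ nor $r$.

**Theorem 3.5.** *Let $p=2$, let Assumption C hold, and let $\mu_1$ be atomless. Then $\underline G$ and $\overline G$ are differentiable at $0$. With the convention $0/0=0$,*

$$\underline G'(0)^2=\inf_{m\in\mathcal N(\underline{\mathcal K})}\ \inf_{s\in\mathcal S_b}\mathbb E\Big[\frac{(\xi_2+s)^2}{\dot m(X_2)}\Big],\qquad \overline G'(0)^2=\inf_{m\in\mathcal N(\overline{\mathcal K})}\ \inf_{s\in\mathcal S_b}\mathbb E\Big[\frac{(\xi_2+s)^2}{\dot m(X_2)}\Big].\tag{3.3}$$

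The choice $m=dk$ gives $\Upsilon_2^2$. The next result says when this choice is optimal.

**Corollary 3.6.** *Under the hypotheses of Theorem 3.5:*

1. *$\underline G'(0)=\Upsilon_2$ if and only if $\mathbb E[(\dot m(X_2)-1)(P\xi_2)^2]\le0$ for all $m\in\mathcal N(\underline{\mathcal K})$. The same holds for $\overline G$ and $\overline{\mathcal K}$.*
2. *If almost all kernels $\mu_x$ are atomless, or if the informational discrepancy holds, then (1.1) holds for every $g$.*

### 3.3 Optimal Stopping Problem

Let $g(\nu)=\inf_\tau\mathbb E^\nu[\ell_\tau]$, where $\ell_1(x_1)$ and $\ell_2(x)$ are $C^1$ with gradients bounded by $C(1+|x|^{p-1})$. Suppose that the optimal time $\hat\tau$ under $\mu$ is unique, that is, $\ell_1(X_1)\ne\mathbb E[\ell_2(X)|X_1]$ almost surely. For bicausal $Y$ with $\|Y-X\|_p\le r$,

$$g(\mathrm{Law}\,Y)=\mathbb E\min\big(\ell_1(Y_1),\ \mathbb E[\ell_2(Y)|X_1,Y_1]\big).$$

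Both arguments can be linearized at $X$ with error $o(r)$ in $L^1$. The linear terms divided by $r$ are uniformly integrable, and the minimizing index changes only on an event of vanishing probability. Hence Assumption 3.1 holds, and all our results apply with $\xi_2=\mathbf 1_{\{\hat\tau=2\}}\partial_{x_2}\ell_2(X)$.

## 4 Illustration: Lattice Models

Let $\mathcal Z\subset a+\mathbb Z$ be a finite set whose differences generate $\mathbb Z$. We call $\mu$ a *lattice model* if $X_1$ has an almost everywhere positive density on $\mathbb R$ and the law of $X_2-X_1$ given $X_1$ has support $\mathcal Z$. The probabilities may depend measurably on $X_1$, as in a trinomial local volatility tree.

Let $U:=X_2\bmod1$, let $\rho$ be its density on $[0,1)$, and put

$$\chi(u):=\Big(\rho(u)\,\mathbb E\big[(P\xi_2)^2\,\big|\,U=u\big]\Big)^{1/2}.$$

For $p=2$, the linearized formula predicts $\Upsilon_2=\|\chi\|_{L^2(0,1)}$.

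**Theorem 4.1.** *In a lattice model with $p=2$,*

$$\underline G'(0)=\|\chi\|_{L^1(0,1)},\qquad \overline G'(0)^2=\min\Big\{\int_0^1\frac{\chi^2}{w}\,du:\ w\ge\tfrac12,\ \int_0^1w\,du=1\Big\}.$$

*Thus (1.1) holds if and only if $\chi$ is constant. Moreover $\underline G'(0)\le\overline G'(0)\le\sqrt2\,\underline G'(0)$, and the two derivatives agree if and only if $\chi\ge\frac12\|\chi\|_{L^1}$ almost everywhere.*

For instance, if $\chi$ is the indicator of a set of measure $\beta\in(0,1)$, then

$$\underline G'(0)=\beta\ <\ \overline G'(0)=\beta\sqrt{2/(1+\beta)}\ <\ \Upsilon_2=\sqrt\beta .$$

**Corollary 4.2.** *Let $X_1$ be standard normal, and let $X_2-X_1$ be independent of $X_1$ and uniform on $\{-1,0,1\}$. Then (1.1) holds for all $p<2$. For all $p\ge2$ and $\delta>0$, there is $\Phi\in C_c^\infty(\mathbb R^2)$ such that $g(\nu)=\int\Phi\,d\nu$ satisfies*

$$\limsup_{r\to0}\frac{\overline G(r)-g(\mu)}{r}<\delta\,\Upsilon_p .$$

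*For $p=2$ one can also require $0<\underline G'(0)<\overline G'(0)$.*

## 5 Proofs

### 5.1 Reduction to Linear Problems

Let $\overline v(r)$ be the supremum of $r^{-1}\mathbb E[\xi\cdot(Y-X)]$ over calibrated $Y\in\overline{\mathcal K}$ with $\|Y-X\|_p\le r$. Define $\underline v(r)$ in the same way from $\underline{\mathcal K}$. Both lie in $[0,\|\xi\|_{p'}]$.

**Lemma 5.1.** *As $r\to0$, the quotient $(\overline G(r)-g(\mu))/r$ has the same upper and lower limits as $\overline v(r)$. If $p=2$ and both marginals are atomless, the same holds for $\underline G$ and $\underline v$.*

**Proof.** *Step 1: the hedging problem.* The competitors with $\|Y-X\|_p\le r$ form a convex and weakly compact set of laws. Indeed, the conditional independence is a family of linear constraints, which are closed because the law of $X$ is fixed.

On this set $Y$ is uniformly integrable. Hence the martingale constraints are closed, and $\mathbb E[\xi\cdot(Y-X)]$ and $\mathbb E\mathfrak h(Y)$ are continuous. Sion's theorem gives

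$$\inf_{\mathfrak h}\ \sup_{\|Y-X\|_p\le r}\mathbb E\big[\xi\cdot(Y-X)+\mathfrak h(Y)-\mathfrak h(X)\big]=r\,\overline v(r).$$

As in [4], replace $Y_1$ by $\varepsilon\lfloor Y_1/\varepsilon\rfloor+\varepsilon\iota(X_1)$, where $\iota:\mathbb R\to(0,1)$ is a Borel injection. This moves $Y$ by at most $\varepsilon$. It makes $X_1$ a function of $Y_1$, so the new competitor is bicausal. Restricting to bicausal competitors therefore costs only an arbitrarily small change of radius. Assumption 3.1 gives the first claim.

*Step 2: the constrained problem.* A bicausal competitor with law in $\Pi^{\rm M}(\mu_1,\mu_2)$ belongs to $\underline{\mathcal K}$. It remains to approximate a calibrated $Y\in\underline{\mathcal K}$ in $L^2$ by calibrated bicausal competitors. We follow the localization scheme of [5].

Put $L=(X_1,Y_1)$. Let $K$ be a finite union of compact intervals lying in distinct components of $I$. Given $L$, embed $Y_2$ in a Brownian motion started at $Y_1$, with a uniformly integrable embedding. Stop also on leaving $K$, and call the result $Z$. Then $\mathbb E[Z|L]=Y_1$ and $C_Z\le C_2$, and $Z\to Y_2$ in $L^2$ as $K\uparrow I$.

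Partition $\mathbb R$ into intervals of length at most $\varepsilon$, each inside or outside $K$. Since $\mu_1$ is atomless, there is a Borel map $\Lambda$ that sends $\mu_1$ conditioned on each cell to the law of $L$ given that $Y_1$ is in that cell. Using $L$ and independent noise, draw $Y_1'\sim\mu_1$ in the cell of $Y_1$, with $\Lambda(Y_1')=L$.

Put $Z'=Z+Y_1'-Y_1$, so that $\mathbb E[Z'|Y_1']=Y_1'$. We have $C_{Z'}\le C_2+\varepsilon$, and $C_{Z'}=C_1$ outside the closed $\varepsilon$-neighbourhood $K^\varepsilon\subset I$ of $K$. With probability $\delta$, independently of everything else, replace $Z'$ by $Y_1'$. If $\varepsilon\le\delta\min_{K^\varepsilon}(C_2-C_1)$, the resulting call function is at most $C_2$.

A final martingale step, given by Strassen's theorem, produces $Y_2'\sim\mu_2$. The competitor $Y'$ is calibrated, and it is bicausal because $X_1$ is a function of $Y_1'$. Let $\varepsilon\to0$, then $\delta\to0$, then $K\uparrow I$. The second moments converge, so the last step tends to $0$ in $L^2$, and $Y'\to Y$. $\square$

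**Lemma 5.2.** *For $h,f\in C_c^\infty$ there is $\omega(r)\to0$, depending only on $h,f,p$, with the following property. If $Y\in\overline{\mathcal K}$ is calibrated, $\|Y-X\|_p\le r$ and $\Theta^r=(Y-X)/r$, then*

$$\big|\mathbb E[h(X_1)\Theta^r_1]\big|+\big|\mathbb E[(h(X_1)+f(X_2))\Theta^r_2]\big|\le\omega(r).$$

*Consequently, every weak cluster point of $\mathbb E[\Theta^r|X]$ as $r\to0$ has the form $(0,\bar\Theta)$ with $\bar\Theta\in\mathcal T_p$, and $\limsup\overline v(r)\le\Upsilon_p$.*

**Proof.** Let $F$ be a primitive of $h$ or $f$. We have $\mathbb E[F(Y_t)-F(X_t)]=0$. We also have $\mathbb E[h(Y_1)(\Theta_2^r-\Theta_1^r)]=0$, because both $Y_2-Y_1$ and $X_2-X_1$ are centred given $Y_1$.

Expand these identities at $X$. The errors are bounded by a multiple of $\mathbb E[|\Theta^r|\min(1,r|\Theta^r|)]\le r^{\min(p-1,1)}$, which proves the estimate. The remaining claims follow from (3.1), since $\mathbb E[\Theta_1^r|X]$ is a function of $X_1$. $\square$

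### 5.2 Removing Small Sets

The next lemma takes the place of the spectral gap used in [13]. It is our only use of Assumption C(2).

**Lemma 5.3.** *Assume C(2), and let $A_j$ be decreasing events with $\mu(A_j)\to0$. Let $\mathcal T_0$ be the space of bounded $\Theta\in\mathcal T_p$ that vanish on some $A_j$.*

1. *Suppose that $s$ is integrable on each $A_j^c$ and that $\mathbb E[s\Theta]=0$ for all $\Theta\in\mathcal T_0$. Then $s$ is the almost sure limit of some $s_n\in\mathcal S_b$ with $|s_n|\le|s|$.*
2. *$\mathcal T_0$ is dense in $\mathcal T_p$.*

**Proof.** The annihilator of $\mathcal S_b$ in $L^\infty(A_j^c)$ is contained in $\mathcal T_0$. By the Hahn–Banach theorem, $s$ lies in the $L^1(A_j^c)$-closure of $\mathcal S_b$. As $j$ is arbitrary, $s$ is a limit in probability of sums, so $s=h(X_1)+f(X_2)$.

Clip $h$ and $f$ at $\pm n$. Clipping is odd and $1$-Lipschitz, so the resulting sums satisfy $|s_n|\le|s|$. This proves (1). If moreover $s\in L^{p'}$, dominated convergence shows that $s$ annihilates $\mathcal T_p$. This proves (2). $\square$

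### 5.3 The Linear Regime

Let $\Theta\in\mathcal T_p$ be bounded, with $\|\Theta\|_p<1$. Round it at random to a neighbouring point $\tilde\Theta$ of $\varepsilon\mathbb Z$, so that $\mathbb E[\tilde\Theta|X]=\Theta$. Then $\tilde\Theta$ takes finitely many values and vanishes where $\Theta$ does. Fix $\varepsilon$ so small that $\|\tilde\Theta\|_p<1$. Let $B$ bound both $|\Theta|$ and $|\tilde\Theta|$, and put $Z:=X_2+r\tilde\Theta$.

Suppose that we can find $Y_2$ with

$$Y_2\sim\mu_2,\qquad\mathbb E[Y_2|X_1]=X_1,\qquad\|Y_2-Z\|_p=o(r).\tag{5.1}$$

Then $(X_1,Y_2)$ is bicausal and calibrated, and it lies in the ball for small $r$. Hence $\underline G(r)\ge g(\mu)+r\mathbb E[\xi_2\Theta]-o(r)$. By Lemmas 5.1–5.3, it suffices to prove (5.1) for all such $\Theta$ in a space $\mathcal T_0$, along a subsequence of any given sequence of radii.

**Proof of Theorem 3.2.** Write $\mu_x(dy)=\kappa(x,y)\,dy$. Assumption C holds by Proposition A.1.

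Translations in $y$ are continuous in $L^1(\mu_1\otimes dy)$. Along a subsequence $r_n$ we may therefore assume that

$$E_{n,L}:=\{(x,y):\kappa(x,y+Lr_n)<\kappa(x,y)/2\}$$

has $\mu$-measure at most $4^{-n}$ for $L=1,\dots,n$. Define $\mathcal T_0$ from $A_j=\bigcup_{n\ge j}\bigcup_{L\le n}E_{n,L}$.

Take $\Theta\in\mathcal T_0$, an integer $L\ge3B$, and $r=r_n$ with $n$ large. Put $J=\kappa\Theta$ and

$$\kappa_r(x,y):=\kappa(x,y)+\tfrac1L\big(J(x,y-Lr)-J(x,y)\big).$$

Since $\Theta$ vanishes on $E_{n,L}$, we have $J^+(x,y)+J^-(x,y-Lr)\le3B\kappa(x,y)$. So $\kappa_r(x,\cdot)$ is a probability density, obtained from $\kappa(x,\cdot)$ by moving part of the mass by $\pm Lr$. Since $\int J\,dy=0$ and $\int J\,\mu_1(dx)=0$, the law $\mu_1(dx)\kappa_r(x,y)dy$ belongs to $\Pi^{\rm M}(\mu_1,\mu_2)$.

Let $F$, $F_r$ and $F_Z$ be the distribution functions of $\kappa(x,\cdot)$, of $\kappa_r(x,\cdot)$, and of $Z$ given $X_1=x$. Put $J_\theta=\theta\kappa\,\mathbb P(\tilde\Theta=\theta|X)$, so that $J=\sum_\theta J_\theta$. Then

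$$F-F_r=r\int_0^1J(x,y-sLr)\,ds,\qquad F-F_Z=r\sum_\theta\int_0^1J_\theta(x,y-sr\theta)\,ds.$$

Hence $\|F_r-F_Z\|_{L^1(\mu_1\otimes dy)}=o(r)$.

Given $X_1$, couple $Y_2\sim\kappa_r(X_1,\cdot)$ monotonically with $Z$. Then $\mathbb E|Y_2-Z|=o(r)$. Comparing both quantile functions with that of $\kappa$ gives $|Y_2-Z|\le(L+B)r$. These two bounds imply (5.1) for every $p$. $\square$

**Proof of Theorem 3.3.** Choose increasing, relatively compact sets $H_j\subset I$ on which the density of $\mu_2$ is bounded, with $\mu_2(I\setminus H_j)\to0$. Take $A_j=\{X_2\in I\setminus H_j\}$, and let $\Theta\in\mathcal T_0$ vanish on $A_j$. Since $\mathbb E[\tilde\Theta|X_2]=0$,

$$0\le C_Z(k)-C_2(k)\le rB\,\mathbb P(X_2\in H_j,\ |X_2-k|\le rB)\le Cr^2\mathbf 1_K(k)$$

for small $r$ and a fixed compact set $K\subset I$.

Let $\hat X$ equal $X_2$ on $\{|X_2|>R\}$, and equal $\mathbb E[X_2\,|\,X_1,|X_2|\le R]$ on the complement. Then $C_2-C_{\hat X}$ is nonnegative and compactly supported. As $R\to\infty$ we have $\hat X\to X_1$ in $L^1$. Fix $R$ so large that $\min_K(C_2-C_{\hat X})>0$.

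Let $Z'$ equal $\hat X$ with probability $Lr^2$, independently of everything else, and equal $Z$ otherwise. For a large constant $L$,

$$0\le C_2-C_{Z'}\le Lr^2(C_2-C_{\hat X}).$$

Moreover $\mathbb E[Z'|X_1]=X_1$ and $\mathbb E|Z'-Z|^p=O(r^2)=o(r^p)$. The law $\nu$ of $Z'$ tends to $\mu_2$ in total variation, because $\tilde\Theta$ takes finitely many values and $\mu_2$ has a density.

Leave the common mass $\nu\wedge\mu_2$ in place, and apply Strassen's theorem to the compactly supported remainders. This gives a martingale step $\Delta$ such that $Y_2:=Z'+\Delta\sim\mu_2$, with $\mathbb E\Delta^2=O(r^2)$ and $\mathbb P(\Delta\ne0)\to0$. Since $p<2$,

$$\mathbb E|\Delta|^p\le(\mathbb E\Delta^2)^{p/2}\,\mathbb P(\Delta\ne0)^{1-p/2}=o(r^p).$$

This proves (5.1). $\square$

### 5.4 The Critical Exponent

Let $\mathcal K$ be either class of competitors, and let $v(r)$ be the corresponding value. Let $\Gamma^2$ be the corresponding right-hand side of (3.3). By Lemma 5.1, we must show that $v(r)\to\Gamma$.

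A competitor admissible in (3.2) has $C_{Y_2}=C_2$ outside $I$, because $C_{Y_2}\ge C_1$. Hence

$$\Psi_m(Y)=\tfrac12\mathbb E|Y_1-X_1|^2-\mathbb E[X_2(Y_2-X_2)]+\int(C_{Y_2}-C_2)\,dm.\tag{5.2}$$

Let $\psi$ be a function on $I$ with $\psi''=m$, convex on each component. Almost everywhere,

$$\psi(x+t)=\psi(x)+\psi'(x)t+\tfrac12\dot m(x)t^2+o(t^2).$$

We call a compact subset of $I$ *regular* if this expansion is uniform on it and $\dot m$ is bounded on it. By Egorov's theorem, regular sets exhaust $I$ up to a null set.

**Lemma 5.4.** *Let $m\in\mathcal N(\mathcal K)$.*

1. *On $\{X_2\in I\}$, the variable $\psi'(X_2)-X_2$ is a function of $X_1$.*
2. *Every cluster point $\bar\Theta$ of Lemma 5.2 that comes from competitors in $\mathcal K$ satisfies $\mathbb E[\dot m(X_2)\bar\Theta^2]\le1$.*

**Proof.** Let $Y\in\mathcal K$ be calibrated, and let $\eta$ be bounded with $\mathbb E[\eta|X_1,Y_1]=0$. Suppose that, on $\{\eta\neq0\}$, both $Y_2$ and $Y_2+\eta$ lie in the component of $X_1$ and in a fixed compact subset of $I$. Since $\eta$ has mean zero on each component, $C_{Y_2+\eta}-C_2$ has compact support in $I$. Applying (5.2) to $(Y_1,Y_2+\eta)$ gives

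$$\tfrac12\mathbb E|Y-X|^2+\mathbb E\big[\psi(Y_2+\eta)-\psi(Y_2)-X_2\eta\big]\ge0,\tag{5.3}$$

where the integrand is zero on $\{\eta=0\}$.

(1) Take $Y=X$, replace $\eta$ by $t\eta$, and differentiate at $t=0$. For every compact $K\subset I$, we find that $\psi'(X_2)-X_2$ is orthogonal to all bounded $\eta$ that vanish off $\{X_2\in K\}$ and satisfy $\mathbb E[\eta|X_1]=0$. So $\psi'(y)-y$ is $\mu_x$-almost surely constant on $K$, for almost every $x$. Now let $K\uparrow I$.

(2) We need a way to cut off a centred variable while keeping it centred. Suppose that $\mathbb E[\eta|\mathcal G]=0$, and let $A$ be an event. Put $a^\pm=\mathbb E[\eta^\pm\mathbf 1_A|\mathcal G]$ and

$$\eta^A:=\mathbf 1_A\,(a^+\wedge a^-)\,\big(\eta^+/a^+-\eta^-/a^-\big).$$

Then $\mathbb E[\eta^A|\mathcal G]=0$, the variable $\eta^A$ lies between $0$ and $\eta$, and $\mathbb E|\eta-\eta^A|\le2\mathbb E[|\eta|\mathbf 1_{A^c}]$.

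Let $\eta=\eta(X)$ be bounded, with $\mathbb E[\eta|X_1]=0$, and suppose that it vanishes unless $X_2$ lies in a given regular set. For the competitors $Y=X+r\Theta^r$ that define $\bar\Theta$, let $\eta_r:=\eta^A$ with $\mathcal G=\sigma(X_1,Y_1)$ and $A=\{|\Theta_2^r|\le r^{-1/2}\}$. Then $\|\eta_r-\eta\|_2\to0$.

Apply (5.3) to $-r\eta_r$, and expand $\psi$ at $X_2$. This gives

$$\tfrac12\ \ge\ \tfrac1r\mathbb E\big[(\psi'(X_2)-X_2)\eta_r\big]+\mathbb E\big[\dot m(X_2)(\Theta_2^r\eta_r-\tfrac12\eta_r^2)\big]+o(1).$$

The first term vanishes by (1). In the limit, $\mathbb E[\dot m(X_2)(2\bar\Theta\eta-\eta^2)]\le1$.

Finally take $\eta=\bar\Theta^A$, with $\mathcal G=\sigma(X_1)$ and $A=\{|\bar\Theta|\le j,\ X_2\in K_j\}$, where the regular sets $K_j$ exhaust $I$. The integrands are nonnegative, so Fatou's lemma concludes. $\square$

**Proof of Theorem 3.5.** For $m\in\mathcal N(\mathcal K)$ and $s\in\mathcal S_b$, Lemma 5.4 and the Cauchy–Schwarz inequality give

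$$\mathbb E[\xi_2\bar\Theta]=\mathbb E[(\xi_2+s)\bar\Theta]\le\mathbb E\big[(\xi_2+s)^2/\dot m(X_2)\big]^{1/2}.$$

Hence $\limsup v(r)\le\Gamma$.

For the converse, choose $r_n\to0$ with $v(r_n)\to v_*:=\liminf v(r)$, and fix $\delta>0$. We obtain $m$ by rescaling almost optimal hedges, and we pass to subsequences freely.

*Step 1: almost optimal hedges.* Write $r=r_n$. By Sion's theorem, there is $f_n\in C_b$ such that

$$\mathbb E\big[\xi\cdot(Y-X)+f_n(Y_2)-f_n(X_2)\big]\le rv(r)+r^2$$

for all $Y\in\mathcal K$ with $\mathbb E|Y-X|^2\le r^2$. This last constraint is affine in the law of $(X,Y)$, and it is strict at $Y=X$. It therefore has a Lagrange multiplier $\lambda_n^0/r\ge0$. Testing with $Y=X$ gives $\lambda_n^0\le v(r)+r$.

Put $\lambda_n=\lambda_n^0+\delta$, and assume that $\lambda_n\to\lambda>0$. Let $\psi_n(y)=\frac12y^2-rf_n(y)/(2\lambda_n)$. Then, for every $Y\in\mathcal K$,

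$$\begin{aligned}&\tfrac12\mathbb E|Y_1-X_1|^2+\mathbb E\big[\psi_n(Y_2)-\psi_n(X_2)-X_2(Y_2-X_2)\big]\\&\qquad\ge\frac{r}{2\lambda_n}\mathbb E[\xi\cdot(Y-X)]-\frac{r^2}{2\lambda_n}\big(v(r)+r+\delta-\lambda_n\big).\end{aligned}\tag{5.4}$$

This inequality remains true when $\psi_n$ is replaced by its convex envelope. Indeed, the value of the envelope at $Y_2$ is attained by adding a two-point martingale step to $Y_2$. Such a step preserves $\mathcal K$ and the terms that are linear in $Y_2$. The term $-\mathbb E\psi_n(X_2)$ can only increase. So we assume that $\psi_n$ is convex, and we set $m_n:=\psi_n''$.

*Step 2: the limit.* We have $\mathbb E[\psi_n(Y_2)-\psi_n(X_2)]=\int(C_{Y_2}-C_2)\,dm_n$. Taking $Y=(X_1,X_1)$ in (5.4) yields

$$\int(C_2-C_1)\,dm_n\le\mathbb E|X_2-X_1|^2+o(1).$$

Bounds of this type are used for dual compactness in [7]. Here the bound gives $m_n\to m$ vaguely on $I$, with $\int(C_2-C_1)\,dm<\infty$.

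Let $Y$ be admissible in (3.2). The function $C_{Y_2}-C_2$ is continuous and vanishes outside $I$, and its positive part has compact support in $I$. Thus

$$\limsup_n\int(C_{Y_2}-C_2)\,dm_n\le\int(C_{Y_2}-C_2)\,dm .$$

The right-hand side of (5.4) tends to $0$, so $m\in\mathcal N(\mathcal K)$.

*Step 3: the hedges at scale $r_n$.* Define

$$b_n(x,\theta):=\frac{\psi_n(x+r_n\theta)-\psi_n(x)-r_n\theta\,\psi_n'(x)}{r_n^2},\qquad a_{n,B}(x):=\frac{m_n([x-Br_n,x+Br_n])}{r_n}.$$

For $|\theta|\le B$, the function $b_n(x,\cdot)$ is nonnegative and $a_{n,B}(x)$-Lipschitz, and it vanishes at $0$. By Fubini's theorem, $(a_{n,B})_n$ is bounded in $L^1_{\rm loc}(I)$. Also, for $\varphi\in C_c(I)$,

$$\int\varphi(x)\,b_n(x,\theta)\,dx=\theta^2\int\!\!\int_0^1(1-t)\,\varphi(k-tr_n\theta)\,dt\,m_n(dk)\longrightarrow\tfrac12\theta^2\int\varphi\,dm.\tag{5.5}$$

Apply the biting lemma for each integer $B$ and each compact set in an exhaustion of $I$, with exceptional sets of summable measure. A diagonal argument gives a subsequence and increasing, relatively compact sets $H_j\subset I$ such that:

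- $\mu_2(I\setminus H_j)\to0$;
- $\dot m$ and the density of $\mu_2$ are bounded on $H_j$;
- $(a_{n,B})_n$ is uniformly integrable on $H_j$, for every $B$.

For fixed $\theta$, the sequence $b_n(\cdot,\theta)\mathbf 1_{H_j}$ is then weakly relatively compact in $L^1$. By (5.5), each cluster point is dominated as a measure by $\frac12\theta^2m$. Being absolutely continuous, it is dominated by $\frac12\theta^2\dot m$.

Define $\mathcal T_0$ from $A_j=\{X_2\in I\setminus H_j\}$. We claim that

$$\limsup_n\mathbb E\,b_n(X_2,\Theta)\le\tfrac12\mathbb E[\dot m(X_2)\Theta^2]\qquad\text{for all }\Theta\in\mathcal T_0.\tag{5.6}$$

Consider first a variable $\Theta$ that takes finitely many values and vanishes off $\{X_2\in H_j\}$. For each value $\theta\ne0$, the law of $X_2$ on $\{\Theta=\theta\}$ has a bounded density, so (5.6) follows from the previous paragraph. The general case follows by uniform approximation and the Lipschitz bound.

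Insert $Y=(X_1,X_2+r_n\Theta)$ in (5.4), with $\Theta\in\mathcal T_0$. Since $\mathbb E[\Theta|X_2]=0$, the left-hand side equals $r_n^2\,\mathbb E\,b_n(X_2,\Theta)$. Hence (5.6) gives

$$v_*+\delta\ge\lambda+\mathbb E[\xi_2\Theta]-\lambda\,\mathbb E[\dot m(X_2)\Theta^2].$$

Let $Q:=\sup_{\Theta\in\mathcal T_0}\mathbb E[2\xi_2\Theta-\dot m(X_2)\Theta^2]$. Replacing $\Theta$ by $\Theta/(2\lambda)$, we obtain

$$v_*+\delta\ \ge\ \lambda+\frac{Q}{4\lambda}\ \ge\ \sqrt Q.$$

*Step 4: conclusion.* Let $m^\varepsilon=(1-\varepsilon)m+\varepsilon\,dk\in\mathcal N(\mathcal K)$, and put $w=\dot m^\varepsilon(X_2)\ge\varepsilon$. Let $\Theta^*$ maximize $\mathbb E[2\xi_2\Theta-w\Theta^2]$ over the closure of $\mathcal T_0$ in $L^2(w\,d\mu)$. The maximum equals $\mathbb E[w\Theta^{*2}]$ and is at most $Q/(1-\varepsilon)$.

The variable $s=w\Theta^*-\xi_2$ annihilates $\mathcal T_0$. It is integrable on each $A_j^c$ and belongs to $L^2(d\mu/w)$. Lemma 5.3 and dominated convergence give $s_n\in\mathcal S_b$ with

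$$\mathbb E\big[(\xi_2+s_n)^2/w\big]\longrightarrow\mathbb E[w\Theta^{*2}]\le\frac{(v_*+\delta)^2}{1-\varepsilon}.$$

As $\varepsilon$ and $\delta$ are arbitrary, $\Gamma\le v_*$. $\square$

**Proof of Corollary 3.6.** (1) For sufficiency, take expectations in

$$(\xi_2+s)^2/\dot m\ \ge\ 2(\xi_2+s)P\xi_2-\dot m\,(P\xi_2)^2.$$

Conversely, suppose that the derivative equals $\Upsilon_2=\|P\xi_2\|_2>0$. Almost optimal competitors then have cluster point $\bar\Theta=P\xi_2/\Upsilon_2$, and Lemma 5.4(2) applies. The case $\Upsilon_2=0$ is trivial.

(2) Put $\gamma(y)=\psi'(y)-y$. A point where $\gamma$ has a nonzero derivative is isolated in its level set, so each level set contains only countably many such points. By Lemma 5.4(1), for almost every $x\in I$ the kernel $\mu_x$ is carried by one level set. Under the informational discrepancy, so is $\mu_2|_I$. In both cases the measure concerned is atomless, so $\dot m(X_2)=1$ almost surely. $\square$

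### 5.5 Lattice Models

**Proof of Theorem 4.1.** Here $I=\mathbb R$, and Assumption C holds by Proposition A.1. We identify the possible weights $\dot m$.

*Step 1: periodicity.* By Lemma 5.4(1), $\psi'(y)-y$ is almost everywhere invariant under $\mathcal Z-\mathcal Z$. So every $m\in\mathcal N(\underline{\mathcal K})$ is $1$-periodic, with mass $1$ per period.

Conversely, for any such $m$ there is a periodic $\phi$ with $\phi''=dk-m$. Given $Y\in\overline{\mathcal K}$, put $D=(Y_2-X_2)-(Y_1-X_1)$, so that $\mathbb E[D|Y_1]=0$. Periodicity and $Y_1\sim\mu_1$ give

$$\Psi_m(Y)=\tfrac12\mathbb E|Y-X|^2-\mathbb E\big[\phi(Y_1+a+D)-\phi(Y_1+a)\big].\tag{5.7}$$

If $\phi''\le c$, the last expectation is at most $\frac c2\mathbb ED^2$. On $\underline{\mathcal K}$, the variable $D$ is orthogonal to $Y_1-X_1$, so $\mathbb ED^2\le\mathbb E|Y-X|^2$. On $\overline{\mathcal K}$ we have $\mathbb ED^2\le2\mathbb E|Y-X|^2$. Hence all these measures $m$ belong to $\mathcal N(\underline{\mathcal K})$, and those with $m\ge\frac12dk$ belong to $\mathcal N(\overline{\mathcal K})$.

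*Step 2: necessity of the bound $\frac12$.* Let $m\in\mathcal N(\overline{\mathcal K})$, and suppose that $\dot m<\frac12$ on a set of positive measure. Choose $A$ of positive measure such that $A+a$ is a regular subset of this set and the density of $\mu_1$ is at least $c>0$ on $A$.

Define $Y_1\sim\mu_1$ by exchanging the mass $\frac c2\mathbf 1_A(x)\mathbf 1_A(x+t)\,dx$ between $x$ and $x+t$. Put $V=Y_1-X_1$ and $e=\mathbb E[V|Y_1]$. As $t\to0$, continuity of translations gives $\mathbb Ee^2=o(t^2)$, and

$$\mathbb E[V^2F(Y_1)]=ct^2\int_AF+o(t^2)\qquad\text{for }F\text{ bounded on }A.$$

Choose $Y_2$ so that $D=-2(V-e)$. Then $Y\in\overline{\mathcal K}$ is admissible in (3.2), and $D=0$ unless $Y_1\in A$. By (5.7),

$$\Psi_m(Y)=ct^2\int_A\big(2\dot m(x+a)-1\big)\,dx+o(t^2).$$

This is negative for small $t$, a contradiction.

*Step 3: evaluation.* The variable $U$ is a function of $X_1$ and also of $X_2$. So $\mathcal T_2$ is stable under multiplication by bounded functions of $U$. For periodic $w$ bounded away from zero, this gives

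$$\inf_{s\in\mathcal S_b}\mathbb E\Big[\frac{(\xi_2+s)^2}{w(U)}\Big]=\mathbb E\Big[\frac{(P\xi_2)^2}{w(U)}\Big]=\int_0^1\frac{\chi^2}{w}\,du.$$

Such weights suffice in (3.3), by mixing with Lebesgue measure.

Assume $\chi\neq0$, the other case being trivial. Under the constraint $\int w\le1$, the minimum is $\|\chi\|_{L^1}^2$, and it is attained only at $w=\chi/\|\chi\|_{L^1}$. Under the additional constraint $w\ge\frac12$, the minimum is attained at $w=\max(\frac12,c\chi)$, where $c$ normalizes the integral. The choice $w=\frac12+\chi/(2\|\chi\|_{L^1})$ gives the bound $2\|\chi\|_{L^1}^2$. All the assertions follow. $\square$

**Proof of Corollary 4.2.** The case $p<2$ is Theorem 3.3.

For $u\in(0,1)$, let $\sigma=1$ at $(u,u)$ and $(u+1,u+1)$, and let $\sigma=-1$ at $(u,u+1)$ and $(u+1,u)$. Set $\sigma=0$ elsewhere. Let $\beta\in C_c^\infty((0,1);[0,1])$ equal $1$ on an interval of length $\varepsilon$ and be supported in one of length $2\varepsilon$.

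With $\varphi$ the standard normal density, put $\xi_2:=\beta(U)\sigma/\varphi(X_1)$. It is bounded and belongs to $\mathcal T_p$. It is smooth along four disjoint segments, so it coincides $\mu$-almost surely with $\partial_{x_2}\Phi$ for some $\Phi\in C_c^\infty$.

The function $\chi$ is comparable to $\beta$, and $\Upsilon_p\ge\mathbb E\xi_2^2/\|\xi_2\|_p\ge c\,\varepsilon^{1/p'}$. For $p\ge2$, the $p$-ball is contained in the $2$-ball. By Theorem 4.1, the upper limit in the statement is therefore at most $\sqrt2\|\chi\|_{L^1}\le C\varepsilon$. It remains to take $\varepsilon$ small. Since $\chi\neq0$ vanishes on an interval, Theorem 4.1 also gives the strict gap at $p=2$. $\square$

## Appendix A. Discussion about Assumption C

### A.1 A sufficient condition

Closedness of sum spaces when $\mu\ll\mu_1\otimes\mu_2$ goes back to Rüschendorf & Thomsen [12]. We prove a conditional version.

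**Proposition A.1.** *Suppose that $U=U_1(X_1)=U_2(X_2)$ almost surely, for real Borel maps $U_1,U_2$, and that $\mathrm{Law}(X_1|X_2)\ll\mathrm{Law}(X_1|U)$ almost surely. Then C(2) holds.*

If $\mu\ll\mu_1\otimes\mu_2$, take $U$ constant. If $\mathrm{Law}(X_1|U)$ is discrete, the absolute continuity is automatic.

**Proof.** Passing to a subsequence, let $h_n(X_1)+f_n(X_2)$ converge almost surely. Write $x\approx x'$ if $U_1(x)=U_1(x')$ and $h_n(x)-h_n(x')$ converges. This is a Borel equivalence relation.

Let $X_1'$ be a conditionally independent copy of $X_1$ given $X_2$. Then $X_1\approx X_1'$ almost surely. So the class of $X_1$ has full measure under $\mathrm{Law}(X_1|X_2)$, and hence positive measure under $\mathrm{Law}(X_1|U)$.

Let $z_k(u)$ be the $V_k$-quantile of $\mathrm{Law}(X_1|U=u)$, where the $V_k$ are independent uniform variables. By Fubini's theorem we can fix their values so that, almost surely, $X_1\approx z_k(U)$ for some $k$. Let $z(X_1)$ be the first such point.

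Since $z(X_1)=z(X_1')$, the variable $z(X_1)$ is also a function of $X_2$. Now $h_n(X_1)-h_n(z(X_1))$ converges to a function of $X_1$, and $f_n(X_2)+h_n(z(X_1))$ converges to a function of $X_2$. $\square$

### A.2 Neither condition can be dropped

If both marginals have finite support, calibrated competitors satisfy $\mathbb E|Y-X|\le Cr^p$. The sensitivity is then zero whatever the value of $\Upsilon_p$, so C(1) is needed.

The next example shows that C(2) cannot be replaced by the informational discrepancy. It uses an irrational rotation, as does a well-known example of Ambrosio & Pratelli [1].

**Proposition A.2.** *For every $p>1$ there are a compactly supported martingale law $\mu$ and a smooth linear criterion $g$ with the following properties. Both marginals are absolutely continuous, the informational discrepancy holds, and*

$$\liminf_{r\to0}\frac{\overline G(r)-g(\mu)}r=0<\Upsilon_p.$$

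**Proof.** *The model.* Let $\alpha$ be irrational. Let $\ell_1=1$ and $0<\ell_{k+1}\le\ell_k/4$, to be chosen below. Let $y$ map each interval $[2^{-k},2^{1-k})$ affinely onto $[\ell_k/2,\ell_k)$.

Take $\theta$ uniform on $[0,1)$ and an independent $e$ uniform on $\{0,1\}$. Put $X_1=\theta+2e$. Let $X_2$ equal $4+y(\theta)$ or $-2+\{\theta+e\alpha\}$, where braces denote the fractional part. The probabilities are fixed by the martingale property, and they lie in $[\frac17,\frac67]$. The marginals are absolutely continuous, and ergodicity of the rotation gives the informational discrepancy.

Put $\sigma=(-1)^e\operatorname{sgn}X_2$. Let $g(\nu)=\int\Phi\,d\nu$, where $\Phi\in C_c^\infty$ equals $\sigma x_2$ near the support, so that $\xi=(0,\sigma)$. Dividing $\sigma$ by the conditional probability of the branch taken gives a bounded $\Theta\in\mathcal T_p$ with $\mathbb E[\sigma\Theta]=2$. Hence $\Upsilon_p>0$.

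*The hedges.* Suppose that $\ell_1,\dots,\ell_n$ have been chosen. Let $\tau(\theta)$ be the first $k\ge0$ with $\{\theta+k\alpha\}<2^{-n}$. It is a bounded step function. Define

$$f(-2+\theta)=4\tau(\theta),\qquad f(4+y(\theta))=(4\tau(\theta)-2)\mathbf 1_{\{\theta\ge2^{-n}\}},$$

$$h(\theta+2e)=(-1)^e-4\tau(\{\theta+e\alpha\}).$$

For $\theta\ge2^{-n}$ we have $\tau(\{\theta+\alpha\})=\tau(\theta)-1$. Therefore $\sigma+h(X_1)+f(X_2)$ vanishes outside $E=\{4\le X_2\le4+\ell_{n+1}\}$. It is bounded by a constant $M_n$.

Approximate $h(X_1)+f(X_2)$ within $1/n$ in $L^{p'}$ by a sum of smooth compactly supported functions. This can be done independently of $(\ell_k)_{k>n}$. Indeed, $f$ vanishes on $[4,4+\ell_n/4]$, and elsewhere the marginal densities are bounded in terms of $\ell_1,\dots,\ell_n$.

On $E$, a calibrated competitor has either $|Y_2-X_2|\le\ell_{n+1}$ or $|Y_2-X_2|\ge\ell_n/4$. Lemma 5.2 thus gives

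$$\overline v(r)\le\frac1n+\omega_n(r)+M_n\Big(\frac{\ell_{n+1}}r+\Big(\frac{4r}{\ell_n}\Big)^{p-1}\Big).$$

Choose first $r_n\le1/n$ and then $\ell_{n+1}$, so small that $\overline v(r_n)\le2/n$. Lemma 5.1 concludes. $\square$
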